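# Random Chunks for Large Scale SVMs: The Exact Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A large training set is often split into $m$ chunks of $k$ samples, either spatially or at random, and one classifier is trained per chunk. Spatially decomposed support vector machines (SVMs) keep the rates of a global SVM on a whole range of unknown margin parameters, although every cell tunes itself. We show that random chunks have no such range. If $k\asymp n^a$ with $0<a<1$, averaging loses a power of $n$ on every interval of margin-noise exponents. This holds for every finite Tsybakov exponent and whatever algorithm is run on the chunks. For bounded densities and no Tsybakov condition we determine the lost power exactly, for every $a$ and every interval. For example, the best averaging method that adapts to all margin-noise exponents learns as if it had $\max\{\sqrt n,\,km^{1/3}\}$ samples.

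## 1 Introduction

Training a kernel method on millions of samples is expensive, and a common remedy is to solve many small problems instead of one large problem. With *random chunks* the data is split at random and the resulting decision functions are averaged. With a *spatial decomposition* the input space is split into cells, and each cell predicts for its own points.

Thomann et al. (2017) compared the two strategies for classification. They proved that spatially decomposed SVMs achieve the rates known for global SVMs, and noted that validation on each cell gives these rates adaptively, on a range of margin parameters that shrinks as the number of cells grows. Blaschzyk and Steinwart (2022) and Hamm and Steinwart (2022) proved adaptive results of this kind under further assumptions. In the experiments of Thomann et al., random chunks mostly had larger test errors. This leaves open whether a better learner on the chunks would close the gap.

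When the regularity of the distribution is known, averaging can be rate optimal, see Zhang et al. (2015) for kernel ridge regression and Qiao et al. (2019) for nearest neighbors. When it is unknown, one can tune the *aggregated* predictor (Xu et al., 2018; Liu et al., 2023), but then the chunks are no longer processed independently.

The closest negative results concern the Gaussian white noise model. Szabó and van Zanten (2019) show that a particular empirical Bayes tuning fails. Szabó and van Zanten (2022) and Cai and Wei (2022) study adaptation when the number of transmitted bits is restricted. In the former work, $L_2$-adaptation is possible when a single machine can test for the smoothness. These bounds do not apply to averaged classifiers, since a decision function may carry arbitrarily many bits and only the sign of the average matters.

In this work we prove a lower bound for all averaging methods and construct methods that match it. The gap to spatial decompositions cannot be closed. It persists even for chunks that are large enough to detect the fine structure of the distribution, because they cannot tell whether this structure changes the Bayes label.

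Section 2 defines averaging methods, Section 3 states the results, and Section 4 explains the mechanism in a toy example. The proofs are in the supplement.

## 2 The random chunk approach

Let $X:=[-1,1]^d$ and $Y:=\{-1,1\}$, and let $D$ consist of $n=mk$ independent samples from a distribution $P$ on $X\times Y$. We split $D$ into chunks $D_1,\dots,D_m$ of size $k\asymp n^a$, where $a\in(0,1)$ is fixed. An *averaging method* predicts the sign of
$$f_D(x):=\frac1m\sum_{i=1}^m F_i(D_i,x). \tag{1}$$
Here the $F_i$ are arbitrary measurable real-valued functions. They may differ between chunks and may depend on $n$, on $k$ and on a shared random seed. We assume no bound on their values or moments.

This includes SVMs with any kernel, loss and chunk-wise cross validation, clipped or not. It also includes majority votes, and weighted averages in which each chunk computes its own positive weight, since normalizing the weights does not change the sign.

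## 3 Lower bounds and learning rates for random chunks

Let $\eta(x):=P(y=1|x)$ and $\theta:=2\eta-1$. The excess classification risk of $f$ is
$$\mathcal E_P(f)=\int|\theta|\,\mathbf 1\{\operatorname{sign}f\ne\operatorname{sign}\theta\}\,dP_X .$$
It is at most the excess hinge risk (Steinwart and Christmann, 2008, Theorem 2.31), so our lower bounds also hold for the hinge loss.

For $\theta(x)\neq0$ let $\Delta_\eta(x)$ be the distance from $x$ to the set where $\theta$ has the opposite sign. Fix constants $c_{\rm MNE},c_{\rm NE},c_0\ge1$. The distribution $P$ has *margin-noise exponent* (MNE) $\beta$, respectively *noise exponent* (NE) $q$, if for all $t>0$
$$\int_{\{\Delta_\eta<t\}}|\theta|\,dP_X\le(c_{\rm MNE}t)^\beta,\qquad\text{respectively}\qquad P_X(|\theta|<t)\le(c_{\rm NE}t)^q .$$
Under these conditions, Thomann et al. (2017, Theorem 3.2) obtain the rate $n^{-\beta\kappa+\xi}$ for every $\xi>0$, where
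$$\kappa:=\frac{q+1}{\beta(q+2)+d(q+1)} .$$
We write $s:=d\kappa\in(0,1)$. With $m\asymp n^{1-a}$ spatial cells, their condition on the cell radius reads $s\ge1-a$.

We first take $q=0$, so that $s=d/(2\beta+d)$ and $\beta\kappa=(1-s)/2$. Let $\mathcal P_\beta$ contain the distributions with MNE $\beta$ whose marginal has density at most $c_0$ with respect to the uniform distribution on $X$. Fix a range $0\le s_-<s_+\le1$. We call $b$ *attainable* if one sequence of averaging methods satisfies
$$\sup_{P\in\mathcal P_\beta}\mathbb E\,\mathcal E_P(f_D)=O\big(n^{-b\frac{\beta}{2\beta+d}+\xi}\big)$$
for all $\xi>0$ and all $\beta$ with $s\in(s_-,s_+)$. Thus $n^b$ is the effective sample size, and $b=1$ means adaptation without polynomial loss.

**Theorem 3.1.** *The largest attainable exponent is*
$$b^*=\max\big\{b_1,\;b_2,\;\min\{b_3,b_4\}\big\},$$
*where*
$$b_1:=\frac1{1+s_+-s_-},\quad b_2:=a+\frac{1-a}{3-s_-},\quad b_3:=\frac{2+a(1-s_-)}{4-2s_-},\quad b_4:=\frac{1+2a}{3-s_-}.$$
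*In particular, $b^*<1$ for every $a$ and every range. The lower bound holds even if $P_X$ is known to be uniform.*

Let us consider three special cases.

1. For adaptation to all $\beta>0$, the effective sample size is $\max\{\sqrt n,\,km^{1/3}\}$.
2. For a fixed range and $a$ close to $1$, it is $km^{1/(3-s_-)}$. So $m$ chunks are worth less than $\sqrt m$ times one chunk.
3. On the range $(1-a,1)$, spatial decompositions attain $b=1$; Remark A.1 gives a short proof. For random chunks all four expressions occur:

| $a$ | $1/4$ | $2/5$ | $1/2$ | $3/4$ |
|---|---|---|---|---|
| $b^*$ | $b_1=4/5$ | $b_4=3/4$ | $b_3=3/4$ | $b_2=37/44$ |

The exponent $b_1$ is attained by averaging ordinary Gaussian SVMs with fixed hyper-parameters. Whenever $b^*=b_1$, no tuning on the chunks improves on this exponent. Moreover, $b_1\to1$ as the range shrinks to a point, so the loss comes entirely from not knowing $\beta$.

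The next theorem shows that Tsybakov's condition does not remove the obstruction, even if $q$ is known and only two values of $\beta$ are possible.

**Theorem 3.2.** *Let $q\in(0,\infty)$ and $\beta_1>0$, and let $\beta_2<\beta_1$ be sufficiently close to $\beta_1$. Write $\kappa_j,s_j$ for the corresponding values of $\kappa,s$. Then, for every $b>1/(1+s_2-s_1)$, every sequence of averaging methods satisfies*
$$\max_{j=1,2}\;n^{b\beta_j\kappa_j}\sup_P\mathbb E\,\mathcal E_P(f_D)\to\infty,$$
*where the supremum is over all $P$ with MNE $\beta_j$ and NE $q$.*

## 4 Toy Example

This section is an informal illustration and is not used in the proofs. Suppose that $\theta=t_2$ on a cube of mass $1/M$ around $x$, and $\theta=t_1$ on the rest of a larger cube. Consider the rule that adds the mean label in the first region to $w$ times the mean label in the second. It has expectation $t_2+wt_1$ and standard deviation at least of order $\sqrt{M/n}$.

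For small $\beta$, the rule must find the sign of $t_2=\pm\varepsilon_2$ for all $|t_1|\le\varepsilon_2$, which forces $|w|\lesssim1$. For large $\beta$, it must find the sign of a much weaker signal $t_1=t_2=\pm\varepsilon_1$. With bounded $w$ this requires
$$\varepsilon_1\gtrsim\sqrt{M/n}. \tag{2}$$
So the noise of the finest scale is also present at the coarsest scale. This trade-off gives $b_1$.

A nonlinear learner can escape (2) by testing its chunk for fine structure and choosing $w$ accordingly. The classical limit for such tests (Ingster and Suslina, 2003) leads to $b_4$. This obstruction disappears for $s_-\ge2(1-a)$, which is the threshold found by Szabó and van Zanten (2022).

To pass this threshold we add *decoys*. These are regions in which $\theta$ is nonnegative and has sparse spikes. They contain no decision boundary, but to a single chunk they look like regions in which the sign of $\theta$ oscillates. The MNE limits the size of the decoys, and this leads to $b_2$ and $b_3$.

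Hiding a sign change by matching moments goes back to Lepski et al. (1999) and Juditsky and Nemirovski (2002). The difficulty here is that the $m$ chunks *together* can recognize the decoys, so indistinguishability alone proves nothing. We show that, after clipping, the expectation of (1) behaves like a polynomial of bounded degree in $\theta$. This lets us derive (2) one scale at a time.

## 5 Conclusion

Spatial cells can be tuned independently of each other without losing the rate on their range of adaptivity, whereas averaged random chunks lose a power of $n$ on every range. To adapt with random chunks one has to leave the form (1), for example by validating the averaged predictor. We have not determined the exact exponent for $q>0$, and our lower bound does not cover $q=\infty$.

## A Proofs

Throughout, $n$ is large. The constants $c,C>0$ and those hidden in $\lesssim,\asymp$ do not depend on $n$, $P$ or the method. For $N=n^b$ put
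$$M^*(s):=nN^{s-1},\qquad \alpha(M):=\max\{M,\sqrt{Mk}\}/N .$$
Comparing exponents gives
$$\begin{aligned}
b\le b_1&\iff M^*(s_-)\gtrsim N^{s_+},\\
b\le b_4&\iff M^*(s_-)\gtrsim (N/k)^2,\\
b\le\max\{b_2,b_3\}&\iff\alpha(M^*(s_-))\gtrsim k^{-(1-s_-)/2}.
\end{aligned}\tag{3}$$
If a left-hand side fails, the right-hand side fails by a power of $n$. Since $b_2\le b_4$, we have $b^*=\max\{b_0,b_1\}$ with $b_0:=\min\{b_4,\max\{b_2,b_3\}\}\in(a,1)$.

### Proof of Theorem 3.1: attainability

Fix $\beta$ in the range and $P\in\mathcal P_\beta$. Put $L:=\log^2n$ and
$$\varepsilon:=N^{-(1-s)/2}=N^{-s\beta/d}=\sqrt{M^*(s)/n}.$$
We normalize the volume of $X$ to one and let $\varphi$ be $\theta$ times the density of $P_X$. The *weight* of a set $S$ is $\int_S|\varphi|$, so the excess risk is the weight of the misclassified set.

Level $l$ divides $X$ into $M(l):=2^{dl}$ congruent cubes. For such a cube $W$ let $\varphi_W$ be the mean of $\varphi$ on $W$. A sample of size $k_1$ estimates it without bias by $\hat\varphi_W:=M(l)k_1^{-1}\sum_i y_i\mathbf 1_W(x_i)$.

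Call $W$ *pure* if $\theta$ does not take both signs on it. A pure cube has weight $|\varphi_W|/M(l)$. By the MNE, the impure cubes of level $l$ have total weight $\lesssim M(l)^{-\beta/d}$.

**The exponent $b_1$.** Let $N=n^{b_1}$ and $\gamma:=N^{-s_+/d}$. On each chunk minimize $\|f\|^2+k^{-1}\sum_i\max\{0,1-y_if(x_i)\}$ over the RKHS of $k_\gamma(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$.

With the smaller loss $1-yf(x)$, the minimizer is $(2k)^{-1}\sum_i y_ik_\gamma(x_i,\cdot)$. It is bounded by $1/2$, so the two losses agree on it, and it is the SVM solution. Hence $f_D$ is a positive multiple of $g:=(n\gamma^d)^{-1}\sum_{i\le n}y_ik_\gamma(x_i,\cdot)$, and
$$\operatorname{Var}g(x)\lesssim(n\gamma^d)^{-1}=N^{s_--1}\le\varepsilon^2 .$$
The points with $\Delta_\eta<\gamma L$ have weight $\lesssim L^\beta\varepsilon$. Fix a level with side length $\asymp\gamma$. For any other point $x$ with $\theta(x)\ne0$, the cube $W\ni x$ is pure and
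$$\operatorname{sign}\theta(x)\,\mathbb Eg(x)\ge c|\varphi_W|-\gamma^{-d}e^{-L^2}.$$
By Markov's inequality, $x$ is misclassified with probability $\lesssim\varepsilon/|\varphi_W|$. Summing over the pure cubes gives $\mathbb E\,\mathcal E_P(f_D)\lesssim L^\beta\varepsilon$.

**The exponent $b_0$.** We may assume $b_0>b_1$. Let $N=n^{b_0}$ and $M^*:=M^*(s)$. From (3), $N\ge k$ and $s\geq s_-$ we obtain
$$M^*\gtrsim(N/k)^2,\qquad\alpha(M^*)\gtrsim k^{-(1-s)/2},\qquad (N/k)^2=o(N). \tag{4}$$

The method uses the levels $l$ with $(N/k)^2\le M(l)\le N$, the smallest of which we call $l_{\min}$. For these levels $1\le k\alpha(M(l))^2\le\min\{k,M(l)\}$. Let $l^\flat\le l$ be the largest integer with $M(l^\flat)\le k\alpha(M(l))^2$, so that
$$\sqrt{M(l^\flat)/k}\asymp\alpha(M(l)).$$

A cube $W$ of a level $v$ with $M(v)\le k$ has the *score* $z_W:=\sqrt{k/M(v)}\,\varphi_W$. The *witnesses* of a cube $W$ of level $l$ are its ancestor $W^\flat$ of level $l^\flat$ and, if $M(l)\le k$, the cube $W$ itself. Let $z(W)$ be the largest absolute score of a witness.

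The method combines a local choice of level in the spirit of Lepski et al. (1997) with a global quadratic test. Each chunk is split into three parts of size $\asymp k$.

1. From the first part compute the estimated scores $\hat z_W$, and from them $\hat z(W)$.
2. From the second part estimate
$$E_l:=M(l)^{-1}\sum_{W\text{ of level }l,\ \hat z(W)\le4L}\varphi_W^2 .$$
To do so, form $\lceil L\rceil$ pairs of disjoint subsamples of size $\asymp k/L$. For each pair replace $\varphi_W^2$ by the product of the two estimates, and let $\hat E_l$ be the median of the resulting sums. Call $l$ *active* if $\hat E_l>L^3M(l)/N$.
3. For $x\in X$ take the largest level $l$ that is active or whose cube $W\ni x$ has $\hat z(W)>2L$. Take $l_{\min}$ if there is none. Let $\hat v$ be the sign of the estimated score of the witness attaining $\hat z(W)$. With $\hat\varphi_W$ computed from the third part, output
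$$F(x):=\sqrt{k/M(l)}\;\hat\varphi_W+L^2m^{-1/2}\,\hat v .$$

None of these steps depends on $\beta$.

*Accuracy of the estimates.* For a subsample in step 2, the vector $(\hat\varphi_W/\sqrt{M(l)})_W$ has covariance at most $CL/k$ times the identity. Given the first part, each sum in step 2 therefore has mean $E_l$ and variance $\lesssim E_lL/k+M(l)L^2/k^2$. Note also that $\sqrt{M(l)}/k\le M(l)/N$.

Apply Bernstein's inequality to the scores, and Chebyshev's and Hoeffding's inequalities to the medians. With probability at least $1-1/n$, for all chunks, witnesses and levels,
$$|\hat z_W-z_W|\le L,\qquad|\hat E_l-E_l|\le E_l/2+CLM(l)/N .$$
We condition on first and second parts that satisfy these bounds.

*Fine levels are inactive.* Call $l$ *fine* if $l>l_{\min}$ and $M(l)>M^*$. Then $M(l^\flat)\gtrsim k^s$ by (4). Hence the impure cubes of level $l^\flat$ have total weight
$$\lesssim k^{-(1-s)/2}\lesssim\alpha(M^*)\le\alpha(M(l))\sqrt{M^*/M(l)}. \tag{5}$$
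The cubes entering $E_l$ have $z(W)\le5L$, and so $|\varphi_W|\lesssim L\min\{1,\sqrt{M(l)/k}\}$. Their ancestors $W^\flat$ have total weight $\lesssim L\alpha(M(l))$, by the score bound for the pure ones and by (5) for the others. Multiplying the two bounds gives $E_l\lesssim L^2M(l)/N$. Thus $l$ is inactive in every chunk.

*An exceptional set.* Let $l^*\ge l_{\min}$ be the smallest level with $M(l^*)\ge N^s$. Call a cube of one of the method's levels $l$ *weak* if it is pure and $|\varphi_W|\le2L^2\sqrt{M(l)/n}$. We discard four deterministic sets.

- The impure cubes of level $l^*$. They have weight $\lesssim\varepsilon$.
- The weak cubes of levels that are not fine. They have weight $\lesssim L^2\varepsilon$ per level.
- The weak cubes $W$ of fine levels for which $W^\flat$ is impure and $|z_{W^\flat}|\ge1$. By (5), such ancestors have total volume $\lesssim\sqrt{M^*/M(l)}$. So the weight is again $\lesssim L^2\varepsilon$ per level.
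- The pure cubes of level $l^*$ with $z(W)\le3L$, but only if $l^*>l_{\min}$ and
$$M(l^*)^{-1}\sum_{W\text{ of level }l^*,\ z(W)\le3L}\varphi_W^2\le3L^3M(l^*)/N. \tag{6}$$
By Cauchy–Schwarz they have weight $\lesssim L^{3/2}\varepsilon$.

The total discarded weight is $\lesssim L^3\varepsilon$.

*The remaining points.* Let $x$ remain, say with $\theta(x)>0$. Every chunk chooses a level $l\ge l^*$ at $x$. Indeed, this is trivial if $l^*=l_{\min}$. If (6) fails, $l^*$ is active in every chunk. Otherwise the cube of level $l^*$ containing $x$ has $z>3L$, and so $\hat z>2L$.

The chosen cube $W$ is therefore pure, with $\varphi_W\ge0$. If $W$ is not weak, the first term of $F(x)$ has mean at least $2L^2m^{-1/2}$. If $W$ is weak, its level is fine, hence inactive, and so $\hat z(W)>2L$. The witness attaining this value has absolute score above $L$, and the sign of its score is estimated correctly. This witness is pure because $x$ was not discarded. Thus $\hat v=1$.

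In both cases $F(x)$ has conditional mean at least $L^2m^{-1/2}$, so $mf_D(x)$ has conditional mean at least $L^2\sqrt m$. Its fluctuation is a sum of independent terms bounded by $C\sqrt{N/k}\le C\sqrt m$, with total variance $\lesssim m$. By Bernstein's inequality, $x$ is misclassified with probability at most $1/n$. Hence $\mathbb E\,\mathcal E_P(f_D)\lesssim L^3\varepsilon$. ∎

**Remark A.1.** For comparison, use the cubes of a level with $M(l)\asymp m$ as spatial cells, and define scores with $n$ in place of $k$. At $x$, predict the sign of $\hat z_W$ for the smallest subcube $W\ni x$ of its cell with $|\hat z_W|>2L$. This uses only the samples in that cell. For $s>1-a$ consider a level with $M(l)\asymp n^s$. If all scores are accurate to within $L$, errors occur only in its impure cubes and in its pure cubes with $|z_W|\le3L$. Their weight is $\lesssim Ln^{-(1-s)/2}$, so this spatial method attains $b=1$.

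### Proof of Theorem 3.1: lower bound

We apply Theorem B.1 below and use its notation.

*Geometry.* Take integers $l_0\ge0$ and $l_j\ge l_{j-1}+2$ for $1\le j\le J$. Let $Z\subset[0,1]^d$ consist of the points that, for every $0\le j\le J$, lie in the concentric cube of half the side length inside their dyadic cube of side $2^{-l_j}$. Let $u$ be uniform on $Z$. The nonempty traces on $Z$ of the dyadic cubes of side $2^{-l_j}$ form a partition $\mathcal A_j$ into $M_j=2^{d(l_j-j)}$ congruent cells. Distinct cells have distance at least $2^{-l_j-1}\asymp M_j^{-1/d}$.

*Reduction to Poisson chunks.* Suppose that $P_X$ equals $\varrho u$ on $Z$ with $\varrho\le1/2$, and that $P$ is known outside $Z$. Put $k':=-k\log(1-\varrho)\asymp\varrho k$. Distribute a Poisson sample of intensity $k'u$ uniformly over $k$ slots. Keep one random point from each nonempty slot, and fill the empty slots from $P$ conditioned on the complement of $Z$. This produces exactly $k$ independent samples from $P$. Every averaging method thus induces one for Poisson chunks.

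*Parameters.* Let $b^*<b<1$ and $N=n^b$. Write $M^*(s_-)=N^{s^*}$. Then $s_-<s^*<s_+$, because $b_1<b<1$. For a small $\iota>0$ choose $s_1<\dots<s_J$ in the range such that $s_J-s_1>s^*-s_-$, while $s_1-s_-$, $s_J-s^*$ and all gaps are at most $\iota$. Let $\beta_j$ correspond to $s_j$, and take
$$M_j\asymp N^{s_j},\qquad\varepsilon_j:=N^{-(1-s_j)/2}/\log n .$$
Let $P_X$ be uniform on $X$ and $\theta=0$ outside $Z$, so that $k'\asymp k$. Note that $\varepsilon_{j+1}^2\lesssim N^{\iota-1}M_j$ and $M_j\lesssim N^\iota M^*(s_-)$.

Let $\iota$ and then $\delta$ be small. Condition (i) holds because $n\varepsilon_1^2\le N^{s_1+s^*-s_-}$, $s_J<1$ and $b>a$. If $b>b_4$, take $l_0=0$; then (3) gives (ii). Otherwise $b>\max\{b_2,b_3\}$, and we take
$$M_0\asymp k^{s_1},\qquad A:=n^{-\delta}\sqrt{M_0/k'}\asymp n^{-\delta}k^{-(1-s_1)/2}\asymp n^{-\delta}M_0^{-\beta_1/d}.$$
Since $\varepsilon_{j+1}^2/H_j\lesssim N^{2\iota}\alpha(M^*(s_-))$, (3) gives (iii).

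*The margin condition.* Let $\theta\in\Theta_j$. On hard blocks $\Delta_\eta\ge2^{-l_j-1}$, and on the other blocks $\Delta_\eta\ge2^{-l_0-1}$. Hence
$$\int_{\{\Delta_\eta<t\}}|\theta|\,dP_X\le C\varepsilon_j\mathbf 1\{t>2^{-l_j-1}\}+A\,\mathbf 1\{t>2^{-l_0-1}\}\le t^{\beta_j},$$
where we used $\varepsilon_j=o(M_j^{-\beta_j/d})$ and $\beta_j\le\beta_1$. So $P\in\mathcal P_{\beta_j}$.

By Theorem B.1, for every large $n$ the worst-case risk over some $\mathcal P_{\beta_j}$ is at least $c\varepsilon_j$. No exponent above $b$ is therefore attainable. Now let $b\downarrow b^*$. ∎

### Proof of Theorem 3.2

Let $N=n^{b'}$ with $1/(1+s_2-s_1)<b'<\min\{b,1\}$. Use the same geometry with $J=2$, $M_0\asymp M_1\asymp N^{s_1}$ and $M_2\asymp N^{s_2}$. Define $\varrho,\varepsilon_1,\varepsilon_2$ by
$$\varrho\varepsilon_j=N^{-\beta_j\kappa_j}/\log n,\qquad\varrho=(\varepsilon_1/4)^q,$$
and let $A:=\varepsilon_1$. Up to logarithms, $\varepsilon_1=N^{-(1-s_1)/(q+2)}$ and $\varrho\varepsilon_1^2=N^{s_1-1}$.

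The first condition in (i) holds by the choice of $b'$. For $s_2=s_1$ and $b'=1$, the remaining conditions in (i) and (iii) reduce to $\varepsilon_1\ll1$ and $1/m\ll1$. These are strict inequalities between exponents, so the conditions persist when $s_2-s_1$ is small.

Put mass $1-\varrho$ with label $1$ at $(-1,\dots,-1)$. On $Z$, replace each label by $1$ with probability $e:=\varepsilon_1/4$, which each chunk can simulate. This turns $\theta\in\Theta_j$ into $\theta':=\theta+e(1-\theta)$. Nonzero signs are preserved, and $|\theta'|\ge\max\{e,|\theta|/2\}$. Elsewhere set $\eta=1/2$.

Since $\varrho=e^q$, the resulting distribution has NE $q$. On $Z$ we have $\Delta_\eta\ge2^{-l_j-1}$, and $\int_Z|\theta'|\,dP_X\lesssim\varrho\varepsilon_j=o(M_j^{-\beta_j/d})$. The atom has $\Delta_\eta\ge1$. So the distribution has MNE $\beta_j$. For one $j$, Theorem B.1 gives a risk $\gtrsim\varrho\varepsilon_j$, and the claim follows from $b'<b$. ∎

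## B Appendix

Let $(Z,u)$ be a probability space with successively finer partitions $\mathcal A_0,\dots,\mathcal A_J$ into $M_0\le\dots\le M_J\le n$ cells of equal measure. The cells of $\mathcal A_0$ are called *blocks*.

For $\theta:Z\to[-1,1]$ let $Q_\theta$ be the law of a Poisson sample of intensity $k'u$ whose labels have conditional mean $\theta$. We write $Q_\theta h$ for the expectation of $h$. We use the same notation on any set of blocks; the samples in different blocks are independent. An averaging method now receives $m\le n$ independent chunks of law $Q_\theta$.

Fix $J$ and $\delta\in(0,1]$, and write $v\ll w$ for $v\le n^{-\delta}w$. Let $0<\varepsilon_1\le\dots\le\varepsilon_J=:\varepsilon_{J+1}$, let $A\ge0$, and put $H_j:=\min\{1,\sqrt{M_j/k'}\}$.

The set $\Theta_j$ consists of the functions $\theta$ for which the blocks split into two groups as follows. On the *hard* blocks, $\theta$ is constant on the cells of $\mathcal A_j$ and $\varepsilon_1\le|\theta|\le C\varepsilon_j$. On the other blocks $\theta\ge0$, and the integral of $\theta$ over their union is at most $A$.

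**Theorem B.1.** *Assume that, for $j=1,\dots,J$,*

(i) $\;mk'\varepsilon_1^2\ll M_J$ *and* $\varepsilon_{j+1}\ll H_j$.

*Assume also that one of the following holds for all these $j$:*

(ii) $\;M_0=1$, $A=0$ *and* $k'\varepsilon_{j+1}^2\ll\sqrt{M_j}$;

(iii) $\;\varepsilon_{j+1}^2/H_j\ll A\ll\sqrt{M_0/k'}$.

*Then there are $c,C>0$, depending only on $J$ and $\delta$, such that for large $n$ and every averaging method there are $j$ and $\theta\in\Theta_j$ with*
$$\mathbb E\int|\theta|\,\mathbf 1\{\operatorname{sign}f_D\ne\operatorname{sign}\theta\}\,du\ge c\,\varepsilon_j .$$

Put $\sigma:=n^{-\delta/3}$ and fix an even integer $K\ge12/\delta$. Then $\sigma^K\le n^{-4}$ and $n^{2/K}\le\sigma^{-1/2}$. Below, $p$ is either $2$ or $K/(K-1)$.

All priors are finitely supported on functions that are constant on the cells of $\mathcal A_J$. A *polynomial* in $\theta$ is a polynomial in these cell values. We call a prior on one block $B$ *faint* if independent draws from it satisfy
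$$\mathbb E\exp\Big(\sigma^{-r}\Big|k'\int_B\theta^{(1)}\cdots\theta^{(r)}du\Big|\Big)\le C\qquad(2\le r\le K).$$

The first lemma uses the overlap calculation familiar from minimax testing and from low-degree likelihood ratios (Ingster and Suslina, 2003; Kunisky et al., 2019).

**Lemma B.2.** *Let $\pi$ be a mixture of faint priors and $h$ a bounded function of the sample in $B$. Then*
$$\|Q_\theta h-Q_0h\|_{L_2(\pi)}\le C\sigma\|h\|_{L_p(Q_0)}. \tag{7}$$
*Moreover, there is a polynomial $g_h$ of degree at most $K$, not depending on $\pi$, with*
$$\|Q_\theta h-g_h(\theta)\|_{L_2(\pi)}\le Cn^{-4}\|h\|_\infty. \tag{8}$$

*Proof.* It suffices to treat a faint $\pi$. Let $\Psi_\theta$ be functions of the sample, let $r$ be even, and let $\|g\|_{L_2(\pi)}\le1$. Expanding the power and applying Cauchy–Schwarz gives
$$Q_0\Big(\int g(\theta)\Psi_\theta\,d\pi\Big)^r\le\Big\|Q_0\prod_{i\le r}\Psi_{\theta^{(i)}}\Big\|_{L_2(\pi^r)} .$$
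By duality and Hölder's inequality,
$$\|Q_0(h\Psi_\theta)\|_{L_2(\pi)}\le\|h\|_{L_{r/(r-1)}(Q_0)}\Big\|Q_0\prod_{i\le r}\Psi_{\theta^{(i)}}\Big\|_{L_2(\pi^r)}^{1/r}. \tag{9}$$

The density of $Q_\theta$ with respect to $Q_0$ is $\Lambda_\theta=\prod_{(x,y)}(1+y\theta(x))$. For a nonempty set $U\subset\{1,\dots,K\}$ of even size put $O_U:=k'\int_B\prod_{i\in U}\theta^{(i)}du$. The exponential formula for Poisson processes gives $Q_0\prod_{i\in S}\Lambda_{\theta^{(i)}}=\prod_{U\subset S}e^{O_U}$. By inclusion–exclusion,
$$Q_0\prod_{i\le r}(\Lambda_{\theta^{(i)}}-1)=\sum_{\mathcal U}\prod_{U\in\mathcal U}(e^{O_U}-1),$$
where $\mathcal U$ runs over the families of such sets with union $\{1,\dots,r\}$. By faintness, $e^{O_U}-1$ has $L_v$-norm $\lesssim\sigma^{|U|}$ for every fixed $v$. The sum therefore has $L_2$-norm $\lesssim\sigma^r$. Now (9) with $r\in\{2,K\}$ gives (7).

For (8), let $\Lambda_\theta^{[l]}$ be the part of $\Lambda_\theta$ that is homogeneous of degree $l$, and put $g_h(\theta):=\sum_{l\le K}Q_0(h\Lambda^{[l]}_\theta)$. Write $O=O_{\{1,2\}}$. Comparing coefficients in $Q_0(\Lambda_{v\theta^{(1)}}\Lambda_{w\theta^{(2)}})=e^{vwO}$ shows that $\Psi_\theta:=\sum_{l>K}\Lambda_\theta^{[l]}$ satisfies
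$$Q_0(\Psi_{\theta^{(1)}}\Psi_{\theta^{(2)}})=\sum_{l>K}O^l/l!\,.$$
This has $L_2$-norm $\lesssim\sigma^{2K}$. Apply (9) with $r=2$. ∎

**Hard priors.** On a block, let $\xi_i$ take independent uniform values $\pm1$ on the cells of $\mathcal A_i$, independently for $i=1,\dots,J$. Let $\pi_t$ be the law of $\theta_t:=\sum_it_i\xi_i$. Let $\mathcal T_j$ be the grid of vectors $t$ with
$$t_i\in\frac{\varepsilon_{i+1}}{JK}\{0,\dots,K\}\ \ (i<j),\qquad|t_j|\in\varepsilon_j\{2,\dots,K+2\},\qquad t_i=0\ \ (i>j),$$
and let $\mathcal T:=\bigcup_j\mathcal T_j$. For $t\in\mathcal T_j$ we have
$$\varepsilon_j\le|\theta_t|\le(K+3)\varepsilon_j,\qquad\operatorname{sign}\theta_t=\operatorname{sign}(t_j\xi_j). \tag{10}$$

Each $\pi_t$ with $t\in\mathcal T$ is faint. Indeed, both (ii) and (iii) imply $k'\varepsilon_{i+1}^2\ll\sqrt{M_0M_i}$. Expand the $r$-fold product and consider a term whose finest level is $i$. Condition on all its factors except one of level $i$. The term is then a sum of $M_i/M_0$ independent signs, multiplied by at most $Ck'\varepsilon_{i+1}^r/M_i$. So it is sub-Gaussian with scale
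$$\lesssim k'\varepsilon_{i+1}^r/\sqrt{M_0M_i}\le n^{-\delta(r-1)}=o(\sigma^r).$$

**Lemma B.3 (decoys).** *Assume (iii). There are boundedly many faint priors $\nu_l$ on nonnegative functions, with $\mathbb E_{\nu_l}\theta(x)\lesssim n^{-\delta/2}A$, that have the following property. For every $t\in\mathcal T$ there is a linear combination $\tilde\pi_t$ of the $\nu_l$, with bounded coefficients, that gives the same integral as $\pi_t$ to every polynomial of degree at most $K$.*

*Proof.* Put $\tau_j:=n^{-\delta/2}H_j$ and $\bar w_j:=(\varepsilon_{j+1}/\tau_j)^2\le n^{-\delta}$. For real numbers $w=(w_{j,l})$, $1\le j\le J$, $1\le l\le K$, let $\nu_w$ be the possibly signed law of $\theta=\sum_j\zeta_j$, defined as follows. Independently over $j$ and the cells of $\mathcal A_j$, the function $\zeta_j$ takes the value $l\tau_j$ with weight $w_{j,l}$ and the value $0$ with the remaining weight. Our priors are the $\nu_w$ with $w$ in the grid $w_{j,l}\in\bar w_j\{0,\dots,K\}$. Under them, $\mathbb E\zeta_j(x)\lesssim\bar w_j\tau_j\le n^{-\delta/2}A$.

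Let $\ell_0,\dots,\ell_K$ be the Lagrange polynomials for the nodes $0,\dots,K$, and set
$$w^*_{j,l}:=\tfrac12\big(\ell_l(t_j/\tau_j)+\ell_l(-t_j/\tau_j)\big).$$
Under $\nu_{w^*}$, the cell values of $\zeta_j$ have the same first $K$ moments as those of $t_j\xi_j$. So $\nu_{w^*}$ and $\pi_t$ agree on polynomials of degree at most $K$. Since $\ell_l(0)=0$ for $l\ge1$, we have $|w^*_{j,l}|\lesssim\bar w_j$.

For such a polynomial $g$, the map $w\mapsto\int g\,d\nu_w$ is a polynomial of degree at most $K$, because each monomial of $g$ involves at most $K$ cell values. Lagrange interpolation on the grid expresses its value at $w^*$ through its values on the grid. The coefficients are bounded and do not depend on $g$. This defines $\tilde\pi_t$.

It remains to prove faintness. We use that $\mathbb Ee^S\le e^{C'\mathbb ES}$ if $S$ is a sum of independent variables with values in $[0,C]$. Let $i\ge j$ and let $\zeta'_j$ belong to an independent draw. Given $\zeta_j'$, the quantity $n^\delta k'\int_B\zeta_i\zeta_j'$ is such a sum, since $n^\delta k'\tau_i\tau_j/M_i\le1$. So is $n^\delta k'A\int_B\zeta_j'$, since $n^\delta k'A\tau_j/M_j\le1$. Hence
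$$\mathbb E\exp\Big(n^\delta k'\!\int_B\zeta_i\zeta_j'\Big)\le\mathbb E\exp\Big(Cn^\delta k'A\!\int_B\zeta'_j\Big)\le\exp\big(Cn^\delta k'A^2/M_0\big)\le C .$$
By convexity, $\mathbb E\exp(J^{-2}n^\delta k'\int_B\theta\theta')\le C$. Finally $0\le\theta\lesssim n^{-\delta/2}$, so the $r$-fold integral is at most $Cn^{-\delta(r-2)/2}$ times the two-fold one. This suffices because $\sigma^{-r}n^{-\delta(r-2)/2}=o(n^\delta)$. ∎

**Mixed priors.** In case (iii), let $\mu_0$ put mass $1/2$ on the zero function and spread the rest equally over the $\nu_l$. For a small constant $c>0$,
$$\mu_j:=\mu_0+c\sum_{t\in\mathcal T_j}(\pi_t-\tilde\pi_t)$$
is a mixture of faint priors with mass at least $1/2$ at zero. Define $\mathcal M_1:=\{\mu_1\}$ and
$$\mathcal M_j:=\Big\{\tfrac lK\mu_j+\big(1-\tfrac lK\big)\mu:\ \mu\in\mathcal M_{j-1},\ 1\le l\le K\Big\}.$$
Every $\mu\in\mathcal M_j$ contains each $\pi_t$, $t\in\mathcal T_j$, with weight at least $c/K$.

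Let $\mu$ be any of these priors. On a given set of blocks draw $\omega$ from $\mu$, independently on each block, and write $\bar Q_\mu:=\mathbb EQ_\omega$. All these priors agree on polynomials of degree at most $K$. Applying (8) to each of at most $n$ blocks, we obtain for any two of them
$$\|\bar Q_\mu-\bar Q_{\mu'}\|_{\rm TV}\le Cn^{-3}. \tag{11}$$

Part (b) of the next lemma is modeled on the self-correction identity for low-degree polynomials (Alon et al., 2005).

**Lemma B.4.** *The following bounds hold on any set of blocks, with $C$ independent of their number.*

(a) $\|Q_\omega h-\bar Q_\mu h\|_{L_2}\le C\sigma\|h\|_{L_p(\bar Q_\mu)}$.

(b) *Draw $\omega$ from $\mu$, $\omega'$ from $\mu'$, and a uniform color in $\{1,\dots,K\}$ for each block, all independently. For $S\subset\{1,\dots,K\}$ let $\omega^S$ equal $\omega'$ on the blocks with color in $S$ and $\omega$ on the others. Then*
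$$\mathbb E\Big|\sum_S(-1)^{|S|}Q_{\omega^S}h\Big|\le Cn^{-3}\|h\|_\infty .$$

*Proof.* (a) On one block put $U:=Q_\omega-\bar Q_\mu$. Since $\bar Q_\mu\ge Q_0/2$, applying (7) to $h-\bar Q_\mu h$ gives $\|Uh\|_2\le C_1\sigma\|h-\bar Q_\mu h\|_{L_p(\bar Q_\mu)}$. For $1<p\le2$, Ricard and Xu (2016) show that
$$(\mathbb Eh)^2+(p-1)\|h-\mathbb Eh\|_p^2\le\|h\|_p^2 .$$
So $\bar Q_\mu+\rho U$ is a contraction from $L_p(\bar Q_\mu)$ to $L_2(\mu)$, where $\rho:=\sqrt{p-1}/(C_1\sigma)\ge1$.

As $p\le2$, Minkowski's integral inequality shows that its tensor powers are contractions too (Beckner, 1975). Let $U_S$ act as $U$ on a set $S$ of blocks and as $\bar Q_\mu$ on the rest. The functions $U_Sh$ are orthogonal, so $\sum_S\rho^{2|S|}\|U_Sh\|_2^2\le\|h\|_p^2$. The claim follows from $Q_\omega h-\bar Q_\mu h=\sum_{S\ne\emptyset}U_Sh$.

(b) Given the colors, the alternating sum is the tensor product, over the $K$ color classes, of
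$$Q_\omega-Q_{\omega'}=(Q_\omega-\bar Q_\mu)+(\bar Q_\mu-\bar Q_{\mu'})-(Q_{\omega'}-\bar Q_{\mu'}).$$
Expand the product. A term containing a middle factor is at most $Cn^{-3}\|h\|_\infty$ by (11). Every other term is a tensor product of $K$ operators between $L_2$ spaces, each of norm at most $C\sigma$ by (a). ∎

*Proof of Theorem B.1.* Fix the random seed and a point $x$, and let $B$ be its block. An *experiment of order $j$* is a pair $(t,\mu)\in\mathcal T_j\times\mathcal M_j$. In it, $\theta=(\theta_t,\omega)$ is drawn from $\pi_t$ on $B$ and from $\mu$ on each other block. In case (ii) there are no other blocks, and everything concerning $\mu$ and $\omega$ is omitted.

Let $\operatorname{err}(\theta,x)$ be the probability that $x$ is misclassified. We claim that, uniformly in $x$ and the method,
$$\sum_{\text{experiments}}\mathbb E\operatorname{err}(\theta,x)\ge c. \tag{12}$$

This implies the theorem. Indeed, integrate (12) over $x$ and the seed. One of the boundedly many experiments $(t,\mu)$, of order $j$ say, contributes a constant. Now draw *all* blocks from $\mu$, or from $\pi_t$ in case (ii). Since $\mu\ge(c/K)\pi_t$,
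$$\mathbb E\int\mathbf 1\{|\theta(x)|\ge\varepsilon_j\}\operatorname{err}(\theta,x)\,du(x)\ge c' .$$
By (10), Lemma B.3 and Markov's inequality, $\theta\in\Theta_j$ with probability $1-o(1)$. The integral is at most $1$, so it is at least $c'/2$ for some $\theta\in\Theta_j$, as required.

Suppose that (12) fails. Then there are methods and points, along a sequence $n\to\infty$, with $\mathbb E\operatorname{err}(\theta,x)\to0$ in every experiment. Below, "with high probability" and $o_P$ refer to the draw of $\theta$. We abbreviate $F_i:=F_i(D_i,x)$.

*Step 1: a common reference law.* Let $R:=Q_0\otimes\bar Q_{\mu_0}$, where the first factor belongs to $B$. In every experiment, for $|h|\le1$,
$$\|Q_\theta h-Rh\|_{L_p}\le C\sigma\big(R|h|^p+n^{-2}\big)^{1/p}. \tag{13}$$
To see this, write
$$Q_\theta-R=(Q_{\theta_t}-Q_0)\otimes Q_\omega+Q_0\otimes(Q_\omega-\bar Q_\mu)+Q_0\otimes(\bar Q_\mu-\bar Q_{\mu_0}).$$
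Apply (7) conditionally on $\omega$ to the first term and Lemma B.4(a) to the second. By Jensen's inequality, both contribute at most $C\sigma((Q_0\otimes\bar Q_\mu)|h|^p)^{1/p}$. Now (11) lets us replace $\mu$ by $\mu_0$, and it also bounds the third term.

For $0\le h\le1$, the choice $p=K/(K-1)$ in (13) yields
$$\mathbb E|Q_\theta h-Rh|\le C\sqrt\sigma\,(Rh+n^{-2}). \tag{14}$$

*Step 2: clipping.* Let $c_i$ be a median of $F_i$ under $R$. Let $T\ge0$ be minimal with $\sum_iR(|F_i-c_i|>T)\le1/4$. By (14), with high probability
$$\sum_iQ_\theta(|F_i-c_i|>T)\le1/2. \tag{15}$$
If $T=0$, the method then outputs the fixed label $\operatorname{sign}\sum_ic_i$ with probability at least $1/2$. This is impossible, as the sign of $\theta(x)$ is uniform. So we may rescale to $T=1$.

Let $f_i$ be $F_i-c_i$ clipped to $[-1,1]$, and put
$$G(\theta):=\sum_i(c_i+Q_\theta f_i),\qquad V:=\sum_iRf_i^2 .$$
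The minimality of $T$ gives $V\ge1/4$. Mean and median differ by at most one standard deviation, so $\sum_i(Rf_i)^2\le V/2$. By (14), $\sum_iQ_\theta f_i^2=(1+o_P(1))V$. By (13) with $p=2$, $\sum_i(Q_\theta f_i-Rf_i)^2=o_P(V)$. Hence, with high probability,
$$V/3\le\sum_i\operatorname{Var}_\theta f_i\le2V. \tag{16}$$

*Step 3: $G$ has the correct sign.* Let $\theta$ satisfy (15) and (16). The sum $\Xi:=\sum_i(f_i-Q_\theta f_i)$ is centered, has variance $\asymp V$ and has fourth moment $\lesssim V^2$. By Hölder's inequality, its positive and negative parts have mean $\gtrsim\sqrt V$. By the Paley–Zygmund inequality there is $c_*>0$ such that each of the events $\{\pm\Xi\ge c_*\sqrt V\}$ has probability at least $c_*$.

The events $\{\Xi\le-c_*\sqrt V\}$ and $\{F_i-c_i\le1\text{ for all }i\}$ are both decreasing in the independent variables $F_i$. Such events are positively correlated (Harris, 1960), so their intersection has probability at least $c_*/2$. On it, $\sum_iF_i\le G(\theta)-c_*\sqrt V$. The symmetric statement holds for the upper tail. Since $\operatorname{err}(\theta,x)\to0$ in probability, in every experiment we have with high probability
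$$\operatorname{sign}\theta(x)\cdot G(\theta)\ge c_*\sqrt V. \tag{17}$$

*Step 4: the finest scale.* Put $\Gamma:=\sqrt{mk'V/M_J}$. We prove by downward induction on $j$ that in every experiment of order $j$
$$|G(\theta)|\le C\varepsilon_j\Gamma+o_P(1). \tag{18}$$

For $j=J$, obtain $\theta'$ from $\theta$ by flipping $\xi_J$ on the cell containing $x$. Then $\theta'$ has the same law as $\theta$. By (10) and (17), $G(\theta)$ and $G(\theta')$ have opposite signs with high probability. By (i),
$$\chi^2(Q_{\theta'},Q_\theta)=\exp\Big(k'\int\frac{(\theta-\theta')^2}{1-\theta^2}\,du\Big)-1\lesssim\frac{k'\varepsilon_J^2}{M_J}.$$
Cauchy–Schwarz and (16) now give
$$|G(\theta)|\le|G(\theta)-G(\theta')|\le\sum_i\sqrt{\chi^2(Q_{\theta'},Q_\theta)\operatorname{Var}_\theta f_i}\le C\varepsilon_J\Gamma .$$

*Step 5: from $j$ to $j-1$.* Fix $\mu\in\mathcal M_{j-1}$, draw $\omega$ from $\mu$, and use the same $\xi_1,\dots,\xi_J$ for all $t$.

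First let $t\in\mathcal T_j$. Conditionally on $\theta_t$, apply Lemma B.4(b) with $\mu'=\mu_j$ to each $Q_{\theta_t}f_i$. The constants $c_i$ cancel, and summing over $i$ gives
$$\sum_S(-1)^{|S|}G(\theta_t,\omega^S)=o_P(1).$$
For $S\ne\emptyset$, the blocks of $\omega^S$ are independent with law $\frac{|S|}K\mu_j+(1-\frac{|S|}K)\mu\in\mathcal M_j$. The induction hypothesis bounds all these terms. It therefore also bounds the remaining term $S=\emptyset$:
$$|G(\theta_t,\omega)|\le C\varepsilon_j\Gamma+o_P(1)\qquad(t\in\mathcal T_j). \tag{19}$$

Next, conditionally on $\omega$, apply (8) to each $Q_\omega f_i$. This gives a random polynomial $g$ of degree at most $K$ in $t$ such that $G(\theta_t,\omega)=g(t)+o_P(1)$ for every $t\in\mathcal T$.

Set $t_i=0$ for $i>j$. Measure $t_j$ in units of $\varepsilon_j$, and $t_i$ in units of $\varepsilon_{i+1}$ for $i<j$. In these coordinates $\mathcal T_j$ is a fixed product grid with more than $K$ nodes in each direction. By (19) and Lagrange interpolation, all coefficients of the restricted polynomial are at most $C\varepsilon_j\Gamma+o_P(1)$ in absolute value.

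Finally let $t\in\mathcal T_{j-1}$, and obtain $t'$ by negating $t_{j-1}$. In the new coordinates these two points are bounded, and their distance is at most $C\varepsilon_{j-1}/\varepsilon_j$. By (10) and (17), $G$ has opposite signs at them with high probability. Thus
$$|G(\theta_t,\omega)|\le|g(t)-g(t')|+o_P(1)\le C\varepsilon_{j-1}\Gamma+o_P(1),$$
which completes the induction.

For $j=1$, (17), (18) and $V\ge1/4$ give
$$c_*\le C\sqrt{mk'\varepsilon_1^2/M_J}+o_P(1).$$
This contradicts (i) and proves (12). ∎
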